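\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\LTLf}{\textsc{ltl}$_f$}
\newcommand{\RLTLf}{\textsc{rltl}$_f$}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\Next}{{\bigcirc}}
\newcommand{\true}{\mathit{true}}
\newcommand{\env}{\mathit{env}}
\newcommand{\duty}{\varphi_{\mathrm d}}
\newcommand{\stopact}{\mathbf{stop}}
\newcommand{\last}{\mathit{last}}
\newcommand{\fm}[1]{\mathsf{#1}}

\title{Rights to Rights:\\ The Exact Complexity of LTL$_f$ Synthesis with Nested Rights}
\author{Claude}
\date{Autonomous unpublished manuscript}

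\begin{document}
\maketitle

\begin{abstract}
A right is a task that an agent must remain able to accomplish while it works on its duty. Zhu and De Giacomo showed that \LTLf{} synthesis stays 2EXPTIME-complete with one right, and with a second one added during execution. We turn their notion into an operator, so that rights can be conditional, repeated, contradictory, and part of the content of other rights. We determine the complexity of synthesis for the resulting logic, under full observability and safety environment specifications. If rights are nested at most $d$ deep and Until at most $u$ deep, with at least one of the two bounds finite, the problem is $(\min\{u,2d\}+2)$-EXPTIME-complete. Without bounds it is TOWER-complete. If no right occurs inside an Until, the hierarchy collapses: arbitrary nesting under Always, Eventually, Next and the Boolean connectives is 3EXPTIME-complete. The algorithms are polynomial in the size of the domain automaton, and the lower bounds need no negated rights. Finally, every specification with rights can be rewritten as a plain \LTLf{} duty, but with no elementary bound on its size.
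\end{abstract}

\section{Introduction}

A delivery robot has to bring a parcel to an office. Along the way it may be handed vouchers, each of which entitles it to use a charging station. The delivery is a \emph{duty}. Using a voucher is a \emph{right}: the robot need not do it, but it must never get into a position from which it could not. Suppose we also want a robot that does use a voucher to remain able to use the vouchers it receives afterwards. Then the content of one right mentions other rights, and each of them dates from a moment that is not known in advance. This paper determines what such specifications cost.

Zhu and De Giacomo~\cite{ZD22} introduced rights into synthesis for Linear Temporal Logic on finite traces (\LTLf)~\cite{DV13,DV15}. They treat one right held from the start, and one further duty and right that arrive after a given history. Both problems are 2EXPTIME-complete, like ordinary synthesis, which suggests that rights are almost free. Their paper ends by pointing to multiple and contradictory rights, and to Deontic Logic. There, a permission is an operator that can be combined freely with the rest of the language. We ask how far rights stay free when they are used in that way.

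Later work on goals that arrive during execution~\cite{Incr26} and on sets of conflicting goals~\cite{Multi26,Opt26} also obtains 2EXPTIME-completeness. In these problems the input lists the goals and the instants from which they count. Abilities can be nested in ATL$^*$~\cite{AHK02}, where a goal is evaluated from the present, and in memoryful logics~\cite{KV06,MMV10}, where it is evaluated from the start of the history. Model checking remains in 2EXPTIME in both cases. A right fits neither pattern, because it is evaluated from the moment of its grant and must be available at every later moment.

We add to \LTLf{} an operator $\R\varphi$: \emph{from now on, the agent remains able to fulfil its duty together with $\varphi$, where $\varphi$ is counted from now}. Let $d$ bound the nesting depth of $\R$. Let $u$ bound the nesting depth of Until, where Next, Eventually and Always are not counted, and a subformula without rights counts at most~$1$. Our main result, Theorem~\ref{thm:main}, is that synthesis under full observability and safety environment specifications is complete for $j$-EXPTIME, where $j=\min\{u,2d\}+2$:
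\begin{center}
\begin{tabular}{l|cccccc}
$j$ & $u=0$ & $u=1$ & $u=2$ & $u=3$ & $u=4$ & $u$ unbounded\\ \hline
$d=0$ & 2&2&2&2&2&2\\
$d=1$ & 2&3&4&4&4&4\\
$d=2$ & 2&3&4&5&6&6\\
$d$ unbounded & 2&3&4&5&6&TOWER
\end{tabular}
\end{center}
The last column shows that rights are far from free: in general each level of nesting costs \emph{two} exponentials. The last row locates the cost. The Until depth, a classical measure of expressiveness~\cite{EW00} that does not affect the complexity class of plain \LTLf{} synthesis, now gives the exact number of additional exponentials. In particular, rights with arbitrary \LTLf{} content can be nested to any depth under Always and Eventually for one additional exponential in total. We also show that rights can always be rewritten as duties, although not with an elementary increase in size.

The upper bounds in the last row come from tracking the \emph{width} of an automaton, which is the number of states it can reach on the suffixes of a single word. Eventually makes an automaton much larger but no wider, and $\R$ at most doubles its width. Only Until increases the width exponentially. The closest earlier ideas come from interval temporal logic, where nested prefix and suffix modalities were shown to distinguish few positions of one word~\cite{BMMP17,DMPS23}. Those logics have neither Until nor strategies. Running copies of an automaton in parallel and merging them goes back to McNaughton~\cite{McN66}.

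The lower bounds use Stockmeyer's nested counters~\cite{Sto74}, and the idea of checking a computation on side branches~\cite{VS85,KV06}. The new step is a comparison that climbs two levels of counters with a single unnegated right. Related costs are known for resetting the origin of time in linear-time logic~\cite{LMS02}, and for nesting a modality over transducer-related plays~\cite{MPB13}.

\section{Preliminaries}

\subsection{LTL$_f$ Basics}

\LTLf{} formulas over a set of atoms $p$ are given by
\[
\varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid \Next\varphi \mid \Diamond\varphi \mid \varphi\U\varphi .
\]
We keep $\Diamond$ primitive because we will count occurrences of $\U$. We write $\Box\varphi$ for $\neg\Diamond\neg\varphi$ and $\oplus$ for exclusive or, and use the usual Boolean abbreviations. The size $|\varphi|$ is the number of nodes of the syntax tree.

A \emph{trace} is a finite nonempty sequence $\pi=\pi_0\cdots\pi_{\last(\pi)}$ of sets of atoms, and $\pi^j=\pi_0\cdots\pi_j$. A \emph{history} is a trace or the empty sequence. Satisfaction $\pi,i\models\varphi$ is standard~\cite{DV13}. The formula $\Next\varphi$ holds at $i$ if $i<\last(\pi)$ and $\varphi$ holds at $i+1$. The formula $\Diamond\varphi$ holds at $i$ if $\varphi$ holds at some $j\ge i$. The formula $\varphi_1\U\varphi_2$ holds at $i$ if $\varphi_2$ holds at some $j\geq i$ and $\varphi_1$ holds at $i,\dots,j-1$. We write $\pi\models\varphi$ for $\pi,0\models\varphi$. The empty history satisfies no formula.

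\subsection{Synthesis under Safety Environment Specifications}

We use the setting of~\cite{ZD22}. The atoms are split into $\X$, controlled by the environment, and $\Y$, controlled by the agent. Let $\Sigma=2^{\X\cup\Y}$. At each instant the environment chooses $X\subseteq\X$, and the agent, having seen $X$, chooses $Y\subseteq\Y$. Their strategies are functions $\gamma:(2^\Y)^*\to2^\X$ and $\sigma:(2^\X)^+\to2^\Y$. The move $Y=\emptyset$ is called $\stopact$, and an agent strategy must eventually play it, whatever the environment does. The history produced before the first $\stopact$ is $\fm{Play}(\gamma,\sigma)$.

An environment specification is an \LTLf{} formula $\env$. The set $\llbracket\env\rrbracket$, assumed nonempty, contains the environment strategies that keep $\env$ true on all nonempty prefixes of the interaction, forever and against every agent. An environment move is \emph{legal} if the environment can still guarantee this after making it. A history is legal if it contains only legal environment moves and no $\stopact$.

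The strategies in $\llbracket\env\rrbracket$ are those that always move legally, and the legal moves can be read off a deterministic automaton computable in doubly exponential time~\cite[Section~3]{ZD22}. Given an \LTLf{} duty $\duty$, take the product of this automaton with the DFA of $\duty$~\cite{DV15}. We call the result the \emph{domain automaton} $\D=(\Sigma,S,s_0,\delta_\D,L,G)$. If a legal history $h$ leads to state $s$, then $L(s)$ is the set of legal moves after $h$, and $s\in G$ iff $h\models\duty$. We put $|\D|=|S|\cdot|\Sigma|$.

\subsection{Games and Complexity Classes}

In a \emph{reachability game}, a move of the environment followed by a move of the agent determines the next of finitely many positions. The agent wins by reaching a target set. Its winning region, and a positional strategy that wins from all of that region, are computable in polynomial time.

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-EXPTIME is deterministic time $\exp_k(\mathrm{poly}(n))$. The class $(k+1)$-EXPTIME equals alternating space $\exp_k(\mathrm{poly}(n))$~\cite{CKS81}. TOWER is deterministic time $\exp_{g(n)}(1)$ for elementary functions $g$~\cite{Sch16}. Completeness refers to elementary reductions for TOWER, and to polynomial-time reductions otherwise.

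\section{Synthesis with Nested Rights}\label{sec:upper}

A right has a content and a date. To exercise it, the agent must complete the current history so that the duty holds from the start and the content holds from that date.

\begin{definition}
Fix $\env$ and $\duty$, and let $h$ be a legal history. The agent \emph{can secure $\varphi$ at $i$ from $h$} if it has a strategy $\sigma$ compatible with $h$ with the following property. For every $\gamma\in\llbracket\env\rrbracket$, if $\pi=\fm{Play}(\gamma,\sigma)$ has $h$ as a prefix, then $\pi\models\duty$ and $\pi,i\models\varphi$.
\end{definition}

\begin{definition}
The logic \RLTLf{} extends the grammar of \LTLf{} with $\R\varphi$. It is interpreted on legal traces, and
\[
\pi,i\models\R\varphi \quad\text{iff}\quad \text{for all $j$ with $i\le j\le\last(\pi)$, the agent can secure $\varphi$ at $i$ from $\pi^j$.}
\]
A formula is \emph{positive} if every $\R$ lies under an even number of negations.
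\end{definition}

The two definitions are read together, by induction on $\varphi$. Exercising $\R\varphi$ commits the agent to $\duty$ and $\varphi$ only. Rights that are meant to survive the exercise are written inside $\varphi$.

\begin{definition}[Synthesis with nested rights]
A problem is a tuple $\mathcal P=(\env,\duty,\Phi)$, where $\env$ and $\duty$ are \LTLf{} formulas and $\Phi$ is an \RLTLf{} formula. An agent strategy $\sigma$ \emph{solves} $\mathcal P$ if $\fm{Play}(\gamma,\sigma)\models\duty\wedge\Phi$ for all $\gamma\in\llbracket\env\rrbracket$. Realizability asks whether a solution exists, and synthesis asks for one.
\end{definition}

For $\Phi=\R\varphi_{\mathrm r}$ with $\varphi_{\mathrm r}$ in \LTLf, the solutions are the right-aware strategies of~\cite{ZD22}. That paper also requires the ability at the empty history, which follows from the ability after the first step of every play.

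\begin{example}\label{ex:robot}
Let the duty of the robot be $\Diamond\mathit{delivered}$.
\begin{enumerate}
\item $\R\Diamond\Box\mathit{dockA}\wedge\R\Diamond\Box\mathit{dockB}$ lets it end its shift at either of two docks. It keeps both rights, although it cannot exercise both.
\item $\Next^t(\varphi_{\mathrm{fd}}\wedge\R(\varphi_{\mathrm{fd}}\wedge\varphi_{\mathrm{fr}}))$ gives it a further duty $\varphi_{\mathrm{fd}}$ and a further right $\varphi_{\mathrm{fr}}$ at instant $t$.
\item Let $\psi$ be an \LTLf{} formula that states the conditions for using a voucher. Put $Z_0=\true$ and
\[
Z_{t+1}=\Box\bigl(\mathit{voucher}\to\R(\psi\wedge\Diamond(\mathit{charged}\wedge Z_t))\bigr).
\]
Under $Z_t$, every voucher confers a right whose exercise leaves the vouchers received after charging usable, for up to $t$ successive uses.
\item $(\mathit{voucher}\to\R\psi)\U\mathit{noon}$ requires the play to reach noon, and honours the vouchers received before then.
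\end{enumerate}
\end{example}

\begin{definition}
The \emph{rights depth} of a formula is the nesting depth of $\R$ in it. The \emph{until depth} of an atom is $0$. The until depth of $\varphi_1\U\varphi_2$ is $1$ if this formula contains no $\R$, and otherwise is one more than the largest until depth of its operands. For all other operators it is the largest until depth of the operands.
\end{definition}

Thus $Z_t$ has rights depth $t$ and until depth at most $1$. The last formula of Example~\ref{ex:robot} has rights depth $1$ and until depth at most $2$.

\subsection{Synthesis Technique}

We proceed in three steps. We annotate traces with states of the domain, build an automaton for $\Phi$ from the inside out, and solve a final game.

\medskip\noindent\textbf{Step 1. Annotate traces.}
Compute $\D$ and let $\Gamma=\Sigma\times S$. For a legal trace $\pi$, let $\hat\pi_t=(\pi_t,\delta_\D(s_0,\pi^t))$. A \emph{monitor} for $\varphi$ is a complete DFA $\A=(\Gamma,Q,I,\delta,F)$ such that, for all legal $\pi$ and $i\le\last(\pi)$,
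\[
\A\text{ accepts }\hat\pi_i\cdots\hat\pi_{\last(\pi)}\quad\text{iff}\quad\pi,i\models\varphi .
\]
The domain state is part of the input, so a monitor does not need to store it. The \emph{size} of $\A$ is its number of reachable states. For $w\in\Gamma^*$ let
\[
V_\A(w)=\{\delta(I,w')\mid w'\text{ is a nonempty suffix of }w\}.
\]
The \emph{width} of $\A$ is $\max_w|V_\A(w)|$.

The \emph{game of $\A$} has positions $S\times Q$ and target $G\times F$. At $(s,q)$ the environment chooses $X\in L(s)$ and the agent chooses $Y\ne\stopact$. With $a=X\cup Y$ and $s'=\delta_\D(s,a)$, the next position is $(s',\delta(q,(a,s')))$. Let $W(\A)$ be the winning region of the agent.

\begin{lemma}\label{lem:game}
Let $\A$ be a monitor for $\varphi$ and $h$ a legal history. Suppose that $i\le\last(h)$, or that $h$ is empty and $i=0$. The agent can secure $\varphi$ at $i$ from $h$ iff
$\bigl(\delta_\D(s_0,h),\,\delta(I,\hat h_i\cdots\hat h_{\last(h)})\bigr)\in W(\A)$.
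\end{lemma}
\begin{proof}
Paths from this position correspond to legal extensions of $h$. A path ends in the target iff the extension satisfies $\duty$, and satisfies $\varphi$ at $i$. So a strategy that secures $\varphi$ wins the game. Conversely, the agent can follow $h$, then follow a winning strategy, and stop at the target. If the environment departs from $h$ or moves illegally, the agent stops at once.
\end{proof}

\noindent\textbf{Step 2. Build a monitor for $\Phi$.}
An atom has a monitor of size $3$ and width at most $2$, which remembers whether the atom held in the first letter. The next lemma handles the operators.

\begin{lemma}\label{lem:rules}
Suppose $\varphi$ has a monitor of size at most $N$ and width at most $m$. For the binary operators, suppose that the product of the monitors of $\varphi_1$ and $\varphi_2$ obeys these bounds. Then there are monitors with the following bounds.
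\[
\begin{array}{l|cccccc}
 & \neg\varphi & \varphi_1\wedge\varphi_2 & \Next\varphi & \R\varphi & \Diamond\varphi & \varphi_1\U\varphi_2\\ \hline
\text{size} & N & N & N+2 & 2N & (N+1)^m & (N+1)^m\\
\text{width} & m & m & m+1 & 2m & m & (m+1)^m
\end{array}
\]
The size and the width of a product are at most the products of those of its factors.
\end{lemma}
\begin{proof}
The claims about products, $\neg$ and $\wedge$ are immediate. Let $\A=(\Gamma,Q,I,\delta,F)$ be the given automaton.

\emph{Next.} Add two rejecting states. The first is initial and moves to the second on every letter. The second has the outgoing transitions of $I$. Every nonempty suffix of $w$ leads to the second state or into $V_\A(w)$.

\emph{Right.} Use states $(q,b)\in Q\times\{0,1\}$, start in $(I,1)$, and accept when $b=1$. On the letter $(a,s)$, replace $q$ by $q'=\delta(q,(a,s))$. Set $b$ to $0$ if $(s,q')\notin W(\A)$, and leave it unchanged otherwise. By Lemma~\ref{lem:game} this is a monitor for $\R\varphi$. The nonempty suffixes of $w$ lead into $V_\A(w)\times\{0,1\}$.

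\emph{Eventually.} Let the state after reading $w$ be $V_\A(w)$, and accept if it meets $F$. On a letter $c$, the set $V$ becomes $\{\delta(q,c)\mid q\in V\cup\{I\}\}$. Every reachable set has at most $m$ elements, which bounds the size. As $w'$ ranges over the nonempty suffixes of one word $w$, the sets $V_\A(w')$ form a \emph{chain} of nonempty subsets of $V_\A(w)$. Such a chain has at most $m$ members, which bounds the width.

\emph{Until.} Given $w$, list the states $\delta(I,w')$ for its nonempty suffixes $w'$, longest suffix first, and keep only the first occurrence of each state. This list is the new state. On a letter $c$, append $I$, apply $\delta(\cdot,c)$ to every entry, and again keep first occurrences. The update is correct because an entry that repeats an earlier one still does so after $\delta(\cdot,c)$ is applied.

Each state of the product determines truth values for $\varphi_1$ and $\varphi_2$. Accept if some entry satisfies $\varphi_2\vee\neg\varphi_1$ and the first such entry satisfies $\varphi_2$. On the list with repetitions this is the semantics of $\U$, and deleting later repetitions does not affect it. Lists have length at most $m$, which bounds the size. The lists of the suffixes of $w$ have all their entries in $V_\A(w)$, which bounds the width.
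\end{proof}

When many Untils lie between two consecutive rights, it is cheaper to treat them together.

\begin{lemma}\label{lem:layer}
If the outermost $\R$-subformulas of $\varphi$ have monitors with $N$ states in total, then $\varphi$ has a monitor of size at most $\exp_2(N+|\varphi|+1)$. For a formula without $\R$ this holds with $N=0$.
\end{lemma}
\begin{proof}
Consider the subformulas of $\varphi$ that are not strictly inside an $\R$. Evaluate them on words over $\Gamma$, letting the given monitors decide the $\R$-subformulas. The \emph{profile} of $w$ records whether $w$ is empty, which of these subformulas hold at its first position, and from which of the $N$ states it is accepted. There are at most $2^{N+|\varphi|+1}$ profiles. By the expansion laws of $\Diamond$ and $\U$, the profile of $cw$ is determined by the letter $c$ and the profile of $w$. The profiles therefore form a DFA that reads words backwards and decides $\varphi$. Reverse it and apply the subset construction.
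\end{proof}

\begin{lemma}\label{lem:size}
Let $n=|\Phi|$. Then $\Phi$ has a monitor of size at most
\begin{enumerate}
\item[(a)] $\exp_{u+2}(O(n^2))$, if its until depth is at most a fixed $u$;
\item[(b)] $\exp_{2d+2}(O(n))$, if its rights depth is at most a fixed $d$, and $\exp_{O(n)}(n)$ in any case;
\item[(c)] $\exp_2(O(n))$, if no $\R$ lies in the scope of $\Diamond$, $\Box$ or $\U$.
\end{enumerate}
The monitor is computable in time polynomial in the stated bound and $|\D|$.
\end{lemma}
\begin{proof}
(a) Use Lemma~\ref{lem:layer} for the outermost $\R$-free Until subformulas. Their monitors have size, and hence width, at most $\exp_2(O(n))$. Use Lemma~\ref{lem:rules} for the remaining operators. Let $m_t$ be the largest width obtained for a subformula of until depth at most $t$, or $2$ if that is larger.

Such a subformula is built by $\neg,\wedge,\Next,\Diamond,\R$ from atoms and Until formulas. A conjunction at most multiplies widths, and the other four operators at most double them. Hence $m_t\le(2b)^n$, where $b\ge2$ bounds the widths for those atoms and Until formulas. For $t=0$ there are only atoms, so $m_0\le4^n$. For $t\ge1$, an Until formula that contains $\R$ has operands of until depth below $t$. Its width is thus at most $(m_{t-1}^2+1)^{m_{t-1}^2}\le2^{m_{t-1}^4}$. Therefore
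\[
\log_2m_t\le n\bigl(1+\max\{2^{O(n)},\,m_{t-1}^4\}\bigr),
\]
and by induction $m_u\le\exp_{u+1}(O(n))$.

If the operands of an operator have monitors of size at most $N\ge2$, Lemma~\ref{lem:rules} gives a monitor of size at most $N^{3m_u^2}$. At most $n$ operators are nested. So the logarithm of the final size is at most $(3m_u^2)^n\,2^{O(n)}\le\exp_{u+1}(O(n^2))$.

(b) Alternate Lemma~\ref{lem:layer} with the rule for $\R$. The subformulas of rights depth at most $t$ then have monitors of size at most $M_t$, where $M_0=\exp_2(n+1)$ and $M_{t+1}=\exp_2(2nM_t+n+1)$. Both bounds follow, the second because the rights depth is at most $n$.

(c) Use Lemma~\ref{lem:layer} for the maximal $\R$-free subformulas, which gives size at most $b=\exp_2(O(n))$. Above them, a conjunction at most multiplies sizes, and $\neg,\Next,\R$ at most triple them. The result has size at most $(3b)^n$.

In each case the intermediate automata obey the same bound. Each construction explores reachable states and solves at most one reachability game, which gives the running time.
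\end{proof}

\noindent\textbf{Step 3. Compute the strategy.}
Let $\A$ be the monitor for $\Phi$. If $(s_0,I)\notin W(\A)$, report that $\mathcal P$ is unrealizable. Otherwise return the transducer on $S\times Q$ that follows a positional winning strategy, and stops at the target or after an illegal move.

\begin{theorem}\label{thm:upper}
This procedure decides realizability of $\mathcal P$, and returns a solution if there is one. Fix $k\ge0$. If $\Phi$ has until depth $u$ and rights depth $d$ with $\min\{u,2d\}\le k$, then, given $\D$, it runs in time polynomial in $|\D|$ and $\exp_{k+2}(O(|\Phi|^2))$.
\end{theorem}
\begin{proof}
Solving $\mathcal P$ means securing $\Phi$ at $0$ from the empty history, so correctness follows from Lemma~\ref{lem:game}. For the running time, use Lemma~\ref{lem:size}(a) if $u\le k$, and Lemma~\ref{lem:size}(b) otherwise.
\end{proof}

\noindent\textbf{Exercising a right.}
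No further game has to be solved at run time. Suppose the agent holds $\R\varphi$ from instant $i$ and decides to exercise it. It runs the monitor of $\varphi$ on the annotated history since $i$, and switches to the winning strategy for that monitor, which Step~2 has already computed. By Lemma~\ref{lem:game}, the resulting play satisfies the duty and satisfies $\varphi$ at $i$, including any rights that $\varphi$ confers.

\begin{example}
For the formula $Z_t$ of Example~\ref{ex:robot}, the construction stores sets of sets of states, nested $t$ deep. Counting all such objects gives a tower whose height grows with $t$. By Lemma~\ref{lem:size}(a), the number of reachable ones is only triply exponential in $|Z_t|$.
\end{example}

\section{Counting with Nested Rights}\label{sec:lower}

We now show that Theorem~\ref{thm:upper} is optimal. Throughout this section $\env=\duty=\true$. Every trace without $\stopact$ is then legal, and the truth of a formula at a position depends only on the suffix that starts there. We call these traces \emph{words}. Thus $w\models\R\varphi$ iff the agent can secure $\varphi$ at $0$ from every nonempty prefix of $w$.

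The aim is to compare two very long numbers $x$ and $y$, whose digits carry addresses. An Until ranges over the digits of $x$ and grants a right at each one. That right must be available at all later moments, so it is tested against every digit of $y$. If the two digits differ, the right can be exercised only by writing down an index at which their \emph{addresses} differ. This index is two exponentials smaller than $x$ and $y$, and it is looked up recursively.

\subsection{Comparing Large Numbers}

Fix $n\ge1$ and let $N_\ell=\exp_{\ell+1}(n)$. The agent has atoms $p_1,\dots,p_n$, and atoms $a_\ell,b_\ell,c_\ell,f_\ell$ for each level $\ell\ge1$ in use. The environment has an atom $e_\ell$ for each such level.

\begin{definition}
A \emph{$0$-block} is a single letter. Its \emph{value} has the binary digits $p_1,\dots,p_n$, least significant first. For $\ell\ge1$, an \emph{$\ell$-block} is a word $x_0x_1\cdots x_{N_{\ell-1}-1}$ such that:
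\begin{itemize}
\item each \emph{sub-block} $x_j$ is an $(\ell-1)$-block of value $j$;
\item $a_\ell$ holds at the first letter of the word and nowhere else;
\item $b_\ell$ and $c_\ell$ are constant on each $x_j$, and $c_\ell$ holds on $x_j$ iff $b_\ell$ holds on all of $x_0,\dots,x_{j-1}$.
\end{itemize}
Its value is the number below $N_\ell$ whose $j$-th binary digit is the truth value of $b_\ell$ on $x_j$.
\end{definition}

All $\ell$-blocks have the same length, and being a block of a given value depends only on agent atoms. The atom $c_\ell$ is a carry: on $x_j$, the formula $b_\ell\oplus c_\ell$ gives the $j$-th digit of the value plus one, modulo $N_\ell$. We abbreviate
\[
a_0=z_0=\true,\qquad z_1=p_1\wedge\dots\wedge p_n,\qquad z_{\ell+1}=z_\ell\wedge b_\ell\wedge c_\ell\quad(\ell\ge1).
\]
By induction, $z_\ell$ holds exactly at the last letter of an $\ell$-block, and $z_{\ell+1}$ holds there iff the value of the block is $N_\ell-1$. For $\ell\geq1$ let
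\[
\fm{Some}_\ell(\chi)=(\neg z_\ell)\U(a_{\ell-1}\wedge\chi),\qquad \fm{Every}_\ell(\chi)=\neg\fm{Some}_\ell(\neg\chi).
\]
At the start of an $\ell$-block, these say that $\chi$ holds at the start of some, respectively every, sub-block.

The content of a right cannot see where the history ends and the exercise begins. We let the environment force the agent to mark that point. A word is \emph{$\ell$-clean} if it contains no $e_m$ and no $f_m$ with $1\le m\le\ell$. An \emph{$\ell$-reply} is an $(\ell-1)$-clean word with $f_\ell$ in every letter. Define
\[
\fm{All}_\ell(\theta)=\R\Bigl(\Diamond\bigvee_{m<\ell}e_m\ \vee\ \bigl(\Box(e_\ell\to f_\ell)\wedge\Diamond f_\ell\wedge(\Box\bigwedge_{m<\ell}\neg f_m)\wedge\theta\bigr)\Bigr).
\]

\begin{lemma}\label{lem:reply}
Let $w$ be $\ell$-clean. Suppose that, for each nonempty prefix $h$ of $w$, whether $hv\models\theta$ for an $\ell$-reply $v$ depends only on the agent atoms of $v$. Then $w\models\fm{All}_\ell(\theta)$ iff every nonempty prefix $h$ of $w$ has an $\ell$-reply $v$ with $hv\models\theta$.
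\end{lemma}
\begin{proof}
($\Rightarrow$) Take a strategy that secures the content of the right from $h$, and let the environment play $\{e_\ell\}$ forever after $h$. The resulting play $hv$ must satisfy the second disjunct. Since $h$ contains no $f_\ell$, the part $v$ is nonempty. It is an $\ell$-reply, and $hv\models\theta$.

($\Leftarrow$) After $h$, the agent plays its part of $v$ and stops. If the environment raises some $e_m$ with $m<\ell$, the first disjunct holds. Otherwise the continuation is an $\ell$-reply with the same agent atoms as $v$, and the second disjunct holds.
\end{proof}

We need three abbreviations for words $hv$ in which $h$ and $v$ are nonempty and $f_\ell$ holds exactly on $v$. For a propositional formula $z$, put $\zeta=z\wedge\Next\neg f_\ell$, and let
\[
@_\ell\chi=\Diamond(\neg f_\ell\wedge\Next f_\ell\wedge\chi),\qquad
\fm{None}_\ell(z)=\neg f_\ell\wedge\neg\Diamond\zeta,\qquad
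\fm{Once}_\ell(z)=\Diamond\zeta\wedge\neg\Diamond(\zeta\wedge\Next\Diamond\zeta).
\]
At any position of $h$, the formula $@_\ell\chi$ says that $\chi$ holds at the last position of $h$. In particular, $@_\ell\Next\chi$ says that $v\models\chi$. The other two formulas hold at $t$ iff $t$ lies in $h$ and $z$ occurs zero times, respectively once, from $t$ up to but excluding the last position of $h$. So if $h$ is a concatenation of $m$-blocks, $\fm{None}_\ell(z_m)$ holds exactly on its last block, and $\fm{Once}_\ell(z_m)$ exactly on the block before it.

\begin{lemma}\label{lem:count}
For every $\ell\ge0$ there are positive formulas $\fm{Seq}_\ell$, $\fm{Inc}_\ell$ and $\fm{Eq}_\ell$, of size $2^{O(\ell)}\mathrm{poly}(n)$, with the following properties.
\begin{enumerate}
\item[(S)] An $(\ell-1)$-clean word satisfies $\fm{Seq}_\ell$ iff it is a concatenation of $\ell$-blocks.
\end{enumerate}
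For the next two properties, let $w$ be an $\ell$-clean concatenation of $\ell$-blocks, with first block $x$.
\begin{enumerate}
\item[(I)] $w\models\fm{Inc}_\ell$ iff $w=x$ or the value of the second block is that of $x$ plus one, modulo $N_\ell$.
\item[(E)] Suppose $w$ has at least two blocks and $f_{\ell+2}$ holds exactly on the last one. Then $w\models\fm{Eq}_\ell$ iff the last block has the same value as $x$.
\end{enumerate}
The formulas $\fm{Inc}_\ell$, $\fm{Eq}_\ell$ and $\fm{Seq}_{\ell+1}$ have until depth at most $\ell$ and rights depth at most $\lceil\ell/2\rceil$.
\end{lemma}
\begin{proof}
We use induction on $\ell$. For $\ell=0$ take $\fm{Seq}_0=\true$ and
\[
\fm{Inc}_0=\Next\true\to\bigwedge_s\Bigl(\Next p_s\leftrightarrow\bigl(p_s\oplus\bigwedge_{s'<s}p_{s'}\bigr)\Bigr),\qquad
\fm{Eq}_0=\bigwedge_s\bigl(p_s\leftrightarrow\Diamond(f_2\wedge p_s)\bigr).
\]
Now let $\ell\ge1$.

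\smallskip\noindent\emph{Property (S).}
Put $\fm{Zero}_0=\bigwedge_s\neg p_s$, and $\fm{Zero}_m=\fm{Every}_m(\neg b_m)$ for $m\ge1$. Define
\[
\fm{Seq}_\ell=\fm{Seq}_{\ell-1}\wedge\fm{Zero}_{\ell-1}\wedge\Box(a_{\ell-1}\to\fm{Inc}_{\ell-1})\wedge\fm{Loc}_\ell .
\]
The formula $\fm{Loc}_\ell$ uses neither $\U$ nor $\R$. It requires $a_\ell$ at the first letter, $z_\ell$ at the last letter, and $a_\ell\to c_\ell$ everywhere. At every position except the last, it also requires
\begin{gather*}
\Next a_\ell\leftrightarrow z_\ell,\qquad
\neg z_{\ell-1}\to\bigl((\Next b_\ell\leftrightarrow b_\ell)\wedge(\Next c_\ell\leftrightarrow c_\ell)\bigr),\\
(z_{\ell-1}\wedge\neg z_\ell)\to\bigl(\Next c_\ell\leftrightarrow(b_\ell\wedge c_\ell)\bigr).
\end{gather*}
By induction, the first three conjuncts of $\fm{Seq}_\ell$ say that the word is a concatenation of $(\ell-1)$-blocks with values $0,1,2,\dots$ modulo $N_{\ell-1}$. On such a word $z_\ell$ marks the end of each full cycle of values. Then $\fm{Loc}_\ell$ says that the last cycle is complete and that every cycle is an $\ell$-block. This proves (S). It follows that
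\[
\fm{One}_\ell=\fm{Seq}_\ell\wedge\Box(z_\ell\to\neg\Next\true)
\]
says that an $(\ell-1)$-clean word is a single $\ell$-block. The same holds for $\ell=0$.

\smallskip\noindent\emph{Properties (I) and (E).}
Both formulas are instances of one scheme $\fm{Cmp}_\ell$, with these parameters:
\[
\begin{array}{lll}
\text{for }\fm{Inc}_\ell: & \alpha=b_\ell\oplus c_\ell, & \tau=(@_\ell z_{\ell-1})\wedge\fm{Once}_\ell(z_\ell);\\[2pt]
\text{for }\fm{Eq}_\ell: & \alpha=b_\ell, & \tau=@_\ell(z_{\ell-1}\wedge f_{\ell+2}).
\end{array}
\]
Let $y$ be the second block of $w$ in case (I), if there is one, and the last block in case (E). Let $h$ be a nonempty factor of $w$ that starts inside $x$, and let $v$ be an $\ell$-reply. In both cases, $hv\models\tau$ iff $h$ ends at the last letter of a sub-block $y'$ of $y$. It suffices to make $\fm{Cmp}_\ell$ express the following condition, which is vacuous if $y$ does not exist.
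\begin{quote}
$(*)$ Whenever sub-blocks $x'$ of $x$ and $y'$ of $y$ have the same value, $\alpha$ holds on $x'$ iff $b_\ell$ holds on $y'$.
\end{quote}

For $\ell=1$ the sub-blocks are letters, and we take
\[
\fm{Cmp}_1=\fm{All}_1\Bigl(\tau\to\fm{Some}_1\bigl((\alpha\leftrightarrow@_1b_1)\wedge\bigwedge_s(p_s\leftrightarrow@_1p_s)\bigr)\Bigr).
\]
The truth of the implication on $hv$ does not depend on the reply $v$. When $h$ ends at a letter $y'$ of $y$, it states $(*)$ for that letter. Otherwise it is true. Lemma~\ref{lem:reply} gives the claim.

For $\ell\ge2$ we take
\begin{align*}
\fm{Cmp}_\ell={}&\fm{Every}_\ell\Bigl(\fm{All}_\ell\bigl(\tau\to((\alpha\leftrightarrow@_\ell b_\ell)\vee\fm{Diff}_\ell)\bigr)\Bigr),\\
\fm{Diff}_\ell={}&(@_\ell\Next\fm{One}_{\ell-2})\wedge\bigvee_{\beta\in\{b_{\ell-1},\neg b_{\ell-1}\}}\Bigl(\fm{Some}_{\ell-1}(\beta\wedge\fm{Eq}_{\ell-2})\\
&\hspace{11em}\wedge\Diamond\bigl(\fm{None}_\ell(z_{\ell-1})\wedge a_{\ell-2}\wedge\neg\beta\wedge\fm{Eq}_{\ell-2}\bigr)\Bigr).
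\end{align*}
Let $h$ be the factor of $w$ from the start of a sub-block $x'$ of $x$ to the end of a sub-block $y'$ of $y$. Let $v$ be an $\ell$-reply. We claim that
\begin{quote}
$hv\models\fm{Diff}_\ell$ iff $v$ is an $(\ell-2)$-block, say of value $j$, and the values of $x'$ and $y'$ differ in their $j$-th digit.
\end{quote}
By (S), the first conjunct of $\fm{Diff}_\ell$ says that $v$ is an $(\ell-2)$-block. Suppose it is one, of value $j$. Then $hv$ is an $(\ell-2)$-clean concatenation of $(\ell-2)$-blocks, and $f_\ell$ holds exactly on the last of them. By (E) at level $\ell-2$, the formula $\fm{Eq}_{\ell-2}$ holds at the start of an $(\ell-2)$-block of $h$ iff that block has value $j$. So the $\fm{Some}$ conjunct says that $\beta$ holds on the $j$-th sub-block of $x'$. Since $\fm{None}_\ell(z_{\ell-1})$ holds exactly on $y'$, the $\Diamond$ conjunct says that $\beta$ fails on the $j$-th sub-block of $y'$. This proves the claim.

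By the claim and the description of $\tau$, Lemma~\ref{lem:reply} applies to the suffix of $w$ that starts at $x'$. Every $j<N_{\ell-2}$ is the value of some $(\ell-2)$-block that is an $\ell$-reply. Hence a reply satisfying $\fm{Diff}_\ell$ exists iff $x'$ and $y'$ have different values. Where $\tau$ fails, any reply will do. So the $\fm{All}_\ell$ subformula holds at the start of $x'$ iff $(*)$ holds for this $x'$, and $\fm{Cmp}_\ell$ expresses $(*)$.

\smallskip\noindent\emph{Depths and size.}
The formulas $\fm{Inc}_0$, $\fm{Eq}_0$ and $\fm{Seq}_1$ contain neither $\U$ nor $\R$. The formula $\fm{Cmp}_1$ has one $\R$, with one $\U$ inside it. For $\ell\ge2$, the formula $\fm{Cmp}_\ell$ puts one $\R$ and at most two Untils above $\fm{Eq}_{\ell-2}$ and $\fm{Seq}_{\ell-2}$. The formula $\fm{Seq}_{\ell+1}$ puts neither operator above $\fm{Seq}_\ell$, $\fm{Zero}_\ell$ and $\fm{Inc}_\ell$. This gives the depth bounds. Each definition uses a constant number of earlier formulas, which gives the size bound. All equivalences and all premises of implications are free of $\R$, and $\fm{Every}_\ell$ negates its argument twice. So the formulas are positive.
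\end{proof}

\subsection{Simulating Alternating Machines}

We use alternating Turing machines in the following form. At each step the universal player chooses a bit, then the existential player chooses a bit, and the two bits determine the transition. An ordinary machine with binary branching takes this form by ignoring one of the bits. A configuration is a string over a finite alphabet $\Delta$, with the state attached to the scanned cell. An accepting configuration is its own successor. The machine accepts if the existential player can force an accepting configuration.

The \emph{label} of a cell consists of its symbol, the symbols of its two neighbours (a border symbol if there is none), and the two bits chosen at this step. The label determines the symbol of the cell at the next step.

\begin{lemma}\label{lem:machine}
Let $k\ge0$ and $n\ge1$. Let $M$ be an alternating machine that uses at most $N_k$ cells on input $\iota$. In time $2^{O(k)}\mathrm{poly}(n,|M|,|\iota|)$ one can construct a positive formula $\Phi$, of until depth at most $k$ and rights depth at most $\lceil k/2\rceil$, such that $(\true,\true,\Phi)$ is realizable iff $M$ accepts $\iota$. If $k=1$, no $\R$ in $\Phi$ lies in the scope of $\U$.
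\end{lemma}
\begin{proof}
A configuration is written as a $(k+1)$-block, whose $N_k$ sub-blocks are its cells. Further agent atoms, one for each label, attach a label to every letter. For $\mu\in\Delta$, the propositional formulas $\mathit{now}_\mu$ and $\mathit{next}_\mu$ say that the label has current symbol $\mu$, respectively next symbol $\mu$. The environment has further atoms $r_1,\dots,r_n$.

Let $\fm{Lab}$ express the following conditions on a concatenation of $(k+1)$-blocks.
\begin{enumerate}
\item[(i)] Each cell has one label throughout. The labels in block $t$ share their two bits and overlap consistently, with border symbols at the two ends. They thus describe a single string $C_t\in\Delta^{N_k}$.
\item[(ii)] The universal bit of each block is the truth value of $r_1$ at its first letter.
\item[(iii)] $C_0$ is the initial configuration on $\iota$.
\item[(iv)] Some $C_t$ other than the last contains the accepting state.
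\end{enumerate}
A DFA of polynomial size checks these conditions by reading the labels and $z_k,z_{k+1},r_1$. We let the agent record in further atoms the state of this DFA after each letter. Then $\fm{Lab}$ constrains only the first letter, the last letter and pairs of adjacent letters, so it needs neither $\U$ nor $\R$.

It remains to check that each configuration follows from the previous one. For this the environment may interrupt the agent and dictate the number of a cell. Write $e$, $f$, $@$, $\fm{None}$ and $\fm{Once}$ for the atoms and abbreviations of level $k+2$. Let $\fm{Dict}$ be $\bigwedge_s(p_s\leftrightarrow r_s)$ if $k=0$, and $\Box(a_{k-1}\to(b_k\leftrightarrow r_1))$ otherwise. Define
\begin{align*}
\fm{Run}={}&\Box\neg f\wedge\fm{Seq}_{k+1}\wedge\fm{Lab},\\
\fm{Match}={}&\bigvee_{\mu\in\Delta}\Bigl(\Diamond\bigl(\fm{Once}(z_{k+1})\wedge a_k\wedge\mathit{next}_\mu\wedge\fm{Eq}_k\bigr)\wedge\Diamond\bigl(\fm{None}(z_{k+1})\wedge a_k\wedge\mathit{now}_\mu\wedge\fm{Eq}_k\bigr)\Bigr),\\
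\fm{Test}={}&\Box(e\to f)\wedge\Bigl(\bigl((@z_{k+1})\wedge\Diamond\fm{Once}(z_{k+1})\bigr)\to\bigl((@\Next(\fm{One}_k\wedge\fm{Dict}))\wedge\fm{Match}\bigr)\Bigr),\\
\Phi={}&\Diamond\bigvee_{m\le k}e_m\ \vee\ \Bigl((\Box\bigwedge_{m\le k}\neg f_m)\wedge\bigl((\Box\neg e\wedge\fm{Run})\vee(\Diamond e\wedge\fm{Test})\bigr)\Bigr).
\end{align*}
The bounds on size and depth, and positivity, follow from Lemma~\ref{lem:count}. For $k=1$ the only $\R$-subformulas are $\fm{Inc}_1$ and $\fm{Eq}_1$, and neither lies under an Until.

Consider a $k$-clean word $hv$, where $h$ consists of at least two labelled $(k+1)$-blocks, $v$ is a $k$-block of value $j$, and $f$ holds exactly on $v$. By (E),
\begin{quote}
$(**)$ $hv\models\fm{Match}$ iff the next symbol of cell $j$ in the penultimate block of $h$ is the current symbol of cell $j$ in the last block of $h$.
\end{quote}

($\Leftarrow$) Suppose $M$ accepts. The agent writes the computation, taking the universal bits from $r_1$ and the existential bits from an accepting strategy. It writes one more block after the first accepting configuration, and stops. If it sees $e$ earlier, it writes from that instant on one $k$-block that carries $f$ and obeys $\fm{Dict}$, and then stops. It can do so because it moves second, and each carry depends only on earlier digits. It raises $f$ nowhere else, and it never raises $f_m$ for $m\le k$.

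If some $e_m$ with $m\le k$ occurs in the play, then $\Phi$ holds. Otherwise the play is $k$-clean. If $e$ does not occur, $\fm{Run}$ holds by (S). If $e$ occurs, $\Box(e\to f)$ holds. The premise in $\fm{Test}$ then holds only if the interruption came directly after a complete block other than the first. In that case the conclusion holds by (S) and $(**)$.

($\Rightarrow$) Let $\sigma$ be a solution, and fix an infinite sequence of universal bits. Consider the environment that puts the $t$-th bit in $r_1$ at the instant where block $t$ is due to start, and otherwise keeps all its atoms false. The play $\pi$ against it is $k$-clean and satisfies $\fm{Run}$. By (S) and $\fm{Lab}$, it describes strings $C_0,C_1,\dots$, where $C_0$ is initial. Let $t^*$ be least such that $C_{t^*}$ contains the accepting state.

Let $t<t^*$ and $j<N_k$, and let $h$ be the prefix of $\pi$ made of blocks $0,\dots,t+1$. Let the environment move as before during $h$. Afterwards let it raise $e$ forever, raise no $e_m$ with $m\le k$, and present the digits of $j$ at the positions where $\fm{Dict}$ reads them in a $k$-block. The play is $hv$ for some $v$. The word $h$ violates (iv), and hence $\Phi$, so $v$ is nonempty. Therefore $hv$ contains $e$, is $k$-clean, and satisfies $\fm{Test}$.

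The atom $f$ holds throughout $v$. It holds nowhere in $h$, since $h$ is a prefix of $\pi$. So the premise in $\fm{Test}$ holds, and $v$ is a $k$-block of value $j$. By $(**)$, cell $j$ of $C_{t+1}$ is correct.

Since $t$ and $j$ were arbitrary, $C_0,\dots,C_{t^*}$ is a computation of $M$ that ends in acceptance. The existential bit of step $t$ is written at the first letter of block $t$, so it depends only on the universal bits of steps $0,\dots,t$. Thus $\sigma$ yields an accepting strategy for $M$.
\end{proof}

Together with Section~\ref{sec:upper}, this gives the main result.

\begin{theorem}\label{thm:main}
Fix $u,d\in\mathbb N\cup\{\infty\}$ and let $k=\min\{u,2d\}$. Consider realizability of $(\env,\duty,\Phi)$ for formulas $\Phi$ of until depth at most $u$ and rights depth at most $d$. It is $(k+2)$-EXPTIME-complete if $k$ is finite, and TOWER-complete otherwise. Hardness holds already for positive $\Phi$ and $\env=\duty=\true$.
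\end{theorem}
\begin{proof}
\emph{Membership.} The automaton $\D$ is computable in doubly exponential time. For finite $k$ apply Theorem~\ref{thm:upper}. Otherwise use the general bound of Lemma~\ref{lem:size}(b).

\emph{Hardness.} Let $k$ be finite. A language in $(k+2)$-EXPTIME is accepted by an alternating machine in space $\exp_{k+1}(n)=N_k$, with $n$ polynomial in the length of the input. Lemma~\ref{lem:machine} gives a polynomial-time reduction. Its formulas respect the two bounds, because $k\le u$ and $\lceil k/2\rceil\le d$. For a language in TOWER, apply the same lemma with $k$ an elementary function of the length of the input. The reduction is then elementary.
\end{proof}

We can also classify the problem by the temporal operators under which rights may be granted.

\begin{corollary}\label{cor:tri}
Allow arbitrary $\R$-free subformulas, arbitrary Boolean connectives, and unbounded nesting of $\R$. Realizability is
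\begin{enumerate}
\item 2EXPTIME-complete if $\Next$ is the only temporal operator that may have an $\R$ in its scope;
\item 3EXPTIME-complete if $\Next$, $\Diamond$ and $\Box$ may have an $\R$ in their scope;
\item TOWER-complete if $\U$ may as well.
\end{enumerate}
\end{corollary}
\begin{proof}
The first case follows from Lemma~\ref{lem:size}(c) and from Lemma~\ref{lem:machine} with $k=0$. In the second case the until depth is at most $1$, so Theorem~\ref{thm:upper} gives membership. Lemma~\ref{lem:machine} with $k=1$ gives hardness. The third case is part of Theorem~\ref{thm:main}.
\end{proof}

\section{Turning Rights into Duties}

A natural deontic question is whether rights can be defined in terms of duties. Once the environment specification and the duty are given, they can.

\begin{theorem}\label{thm:express}
For every problem $(\env,\duty,\Phi)$ there is an \LTLf{} formula that agrees with $\Phi$ on all legal traces.
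\end{theorem}
\begin{proof}
A set of traces is definable in \LTLf{} iff it is definable in first-order logic over the order of positions (FO)~\cite{DV13}. A language is FO-definable iff its minimal DFA is counter-free, and every counter-free DFA accepts an FO-definable language~\cite{MP71}. Hence, for an FO-definable language $K$, the histories that lead to any one state of its minimal DFA form an FO-definable set. Call these finitely many sets the \emph{classes} of $K$.

The legal moves after a history depend only on its class for the FO-definable language of histories all of whose nonempty prefixes satisfy $\env$. So the set of legal traces is FO-definable.

Let $K_\varphi$ consist of the legal traces with one marked position at which $\varphi$ holds. We show by induction that $K_\varphi$ is FO-definable. The \LTLf{} operators have first-order semantics, so only $\R\varphi$ needs an argument. Let $K$ contain the members of $K_\varphi$ that satisfy $\duty$, and let $h$ be a legal trace with one mark. Whether the agent can secure $\varphi$ at the mark from $h$ depends only on which continuations of $h$ are legal, and which of them lead into $K$. It therefore depends only on the classes of $h$ for two FO-definable languages, and so is an FO-definable property of $h$. Requiring this property of every prefix that contains the mark defines $K_{\R\varphi}$.

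Finally, place the mark at position $0$ in the definition of $K_\Phi$.
\end{proof}

No elementary bound holds for the size of this formula, or for the memory that the agent needs.

\begin{theorem}\label{thm:succinct}
Fix $k\ge0$. There are realizable problems $(\true,\true,\Phi_n)$, where $\Phi_n$ is positive, has size polynomial in $n$, until depth at most $k$ and rights depth at most $\lceil k/2\rceil$, such that:
\begin{enumerate}
\item every transducer that solves the problem has at least $\exp_{k+2}(n)$ states;
\item every \LTLf{} formula that agrees with $\Phi_n$ on all legal traces has size $\Omega(\exp_k(n))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a deterministic machine that, on an input of length $n$, counts in binary to $\exp_{k+2}(n)$ and then accepts. It uses space $\exp_{k+1}(O(n))$. Let $\Phi_n$ be the formula given by Lemma~\ref{lem:machine}. By the proof of that lemma, every solution writes out the whole computation when the environment always plays $\emptyset$. This play has length at least $\exp_{k+2}(n)$.

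On a constant input, a transducer that repeats a state before stopping never stops. This proves the first claim. If an \LTLf{} formula $\psi$ agrees with $\Phi_n$, then the reachability game on its DFA yields a solution whose plays have length at most $\exp_2(O(|\psi|))$. So $\exp_2(O(|\psi|))\ge\exp_{k+2}(n)$, which proves the second claim.
\end{proof}

\section{Conclusion}

We have determined the complexity of \LTLf{} synthesis when the rights of Zhu and De Giacomo become an operator of the logic. Their 2EXPTIME bound extends to all Boolean combinations and nestings of rights granted at fixed instants. Granting rights under Always and Eventually costs exactly one more exponential, however deeply they are nested. Granting them under Until gives a strict hierarchy, whose level is fixed by the until depth and the rights depth. At every level the dependence on the domain automaton is polynomial. For the author of a specification, the guidance is that rights may confer further rights at a bounded cost as long as no right is placed inside an Until.

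Our results concern one fully informed agent, finite traces and finite nesting. We leave open the case of self-referential rights, whose exercise must preserve the very specification that grants them. The width bound of Lemma~\ref{lem:size} grows with the nesting, so it does not settle that case.

\begin{thebibliography}{99}

\bibitem{AHK02} R.~Alur, T.~A. Henzinger, and O.~Kupferman. Alternating-time temporal logic. \emph{J. ACM} 49(5), 2002.

\bibitem{BMMP17} L.~Bozzelli, A.~Molinari, A.~Montanari, and A.~Peron. On the complexity of model checking for syntactically maximal fragments of the interval temporal logic HS with regular expressions. arXiv:1709.02094, 2017.

\bibitem{Opt26} Y.~Cao, S.~Schewe, Q.~Tang, and S.~Zhu. Optimal LTL$_f$ synthesis. arXiv:2605.11544, 2026.

\bibitem{CKS81} A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer. Alternation. \emph{J. ACM} 28(1), 1981.

\bibitem{Incr26} G.~De Giacomo, Y.~Lesp\'erance, G.~Parretti, F.~Patrizi, and M.~Y. Vardi. Incremental LTL$_f$ synthesis. arXiv:2603.01201, 2026.

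\bibitem{DV13} G.~De Giacomo and M.~Y. Vardi. Linear temporal logic and linear dynamic logic on finite traces. In \emph{IJCAI}, 2013.

\bibitem{DV15} G.~De Giacomo and M.~Y. Vardi. Synthesis for LTL and LDL on finite traces. In \emph{IJCAI}, 2015.

\bibitem{DMPS23} D.~Della Monica, A.~Montanari, G.~Puppis, and P.~Sala. The logic of prefixes and suffixes is elementary under homogeneity. In \emph{LICS}, 2023. arXiv:2304.11483.

\bibitem{EW00} K.~Etessami and T.~Wilke. An until hierarchy and other applications of an Ehrenfeucht--Fra\"iss\'e game for temporal logic. \emph{Information and Computation} 160, 2000.

\bibitem{KV06} O.~Kupferman and M.~Y. Vardi. Memoryful branching-time logic. In \emph{LICS}, 2006.

\bibitem{LMS02} F.~Laroussinie, N.~Markey, and Ph.~Schnoebelen. Temporal logic with forgettable past. In \emph{LICS}, 2002.

\bibitem{MPB13} B.~Maubert, S.~Pinchinat, and L.~Bozzelli. The complexity of synthesizing uniform strategies. arXiv:1303.0798, 2013.

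\bibitem{McN66} R.~McNaughton. Testing and generating infinite sequences by a finite automaton. \emph{Information and Control} 9(5), 1966.

\bibitem{MP71} R.~McNaughton and S.~Papert. \emph{Counter-Free Automata}. MIT Press, 1971.

\bibitem{MMV10} F.~Mogavero, A.~Murano, and M.~Y. Vardi. Relentful strategic reasoning in alternating-time temporal logic. In \emph{LPAR}, 2010.

\bibitem{Sch16} S.~Schmitz. Complexity hierarchies beyond Elementary. \emph{ACM Trans. Computation Theory} 8(1), 2016.

\bibitem{Sto74} L.~J. Stockmeyer. \emph{The Complexity of Decision Problems in Automata Theory and Logic}. PhD thesis, MIT, 1974.

\bibitem{VS85} M.~Y. Vardi and L.~J. Stockmeyer. Improved upper and lower bounds for modal logics of programs. In \emph{STOC}, 1985.

\bibitem{Multi26} C.~Weinhuber, Y.~Schnitzer, A.~Abate, D.~Parker, G.~De Giacomo, and M.~Y. Vardi. Symbolic maximal multi-property LTL$_f$ synthesis. arXiv:2601.10651, 2026.

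\bibitem{ZD22} S.~Zhu and G.~De Giacomo. Act for your duties but maintain your rights. In \emph{KR}, 2022. arXiv:2302.03384.

\end{thebibliography}

\end{document}
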